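\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Set}{\mathcal}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\Rbar}{\overline{\mathcal{R}}}
\newcommand{\LS}{L_{\mathcal{S}}}
\newcommand{\LD}{L_{\mathcal{D}}}
\newcommand{\ind}{\mathbf{1}}

\title{Tight Generalization Error Bounds for Sparse Mixture-of-Experts:\\ The Role of the Sparsity Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Sparse Mixture-of-Experts (SMoE) holds $T$ experts and lets a router average $k$ of them on each input. Existing generalization bounds for this model count the router's selection patterns or the model's parameters, so they deteriorate as experts are added. In this paper, we show that top-$k$ routing requires neither count. Suppose no gate weight exceeds $1/\kappa$, and put $\rho=\lceil T/\kappa\rceil$. Up to a constant, the generalization error on $m$ samples is at most the worst-case Rademacher complexity of one expert on $\lceil m/\rho\rceil$ samples, plus $\sqrt{d\rho\log(2\rho)/m}$, where $d$ is the router's complexity per expert. There is no other dependence on $T$ or $k$, even through a logarithm, and we prove a matching lower bound. For balanced gates, $T$ and $k$ therefore matter only through the sparsity ratio $T/k$. We also show that the bound of Zhao, Wang and Wang (2024) fails as stated, and we give a corrected bound for arbitrary selection rules.
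\end{abstract}

\section{Introduction}

The Sparse Mixture-of-Experts (SMoE) of \citet{shazeer} separates the size of a model from the cost of running it. The model stores $T$ \textit{experts}, and a \textit{router} chooses $k$ of them for each input. Recent architectures increase $T$ and $k$ together \citep{dai}, which raises the question of how much data such growth requires. \citet{zhao} addressed this question with a bound stated to be of order
\begin{align}\label{eq:old}
C\,\Set{R}_m(\Set{H})+\sqrt{\frac{k d_N\log(eT/k)+d_N\log(2m)+\log(4/\delta)}{m}} .
\end{align}
Here $C$ is the Lipschitz constant of the loss, $\Set{R}_m(\Set{H})$ is the Rademacher complexity of one expert, and $d_N$ is the Natarajan dimension of the selection rules. Already for affine routers, $d_N$ grows linearly with $T$. Thus \eqref{eq:old} says nothing once the router has more parameters than there are samples.

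This work determines the correct dependence on $T$ and $k$. The analysis is \textbf{model-agnostic}, in that the experts and the router enter only through complexity measures. Informally, our results are as follows.

\begin{itemize}
\item We prove a \textbf{generalization error bound} for top-$k$ routing in which $T$ and $k$ enter only through $T/\kappa$, where $1/\kappa$ bounds the gate weights. For balanced gates this is the \textbf{sparsity ratio} $T/k$, up to a constant. The bound stays fixed when $T$ and $k$ tend to infinity in proportion.
\item We prove that the bound is \textbf{tight} up to a universal constant, including its logarithmic factor, for affine routers and any expert class containing the constants $\pm1$.
\item We \textbf{correct} the bound \eqref{eq:old}, which is false as stated. Its term $k d_N\log(eT/k)$ turns out to be necessary for arbitrary selection rules and unnecessary for top-$k$ selection. Its term $d_N\log(2m)$ is unnecessary in both cases.
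\end{itemize}

\subsection{Related Work}

\textbf{Mixture of Experts:} Gated combinations of experts go back to \citet{jacobs}. \citet{shazeer} made the gate sparse by keeping its $k$ largest logits. Later designs range from a single active expert \citep{fedus} to many small active experts \citep{dai}.

\medskip\noindent
\textbf{Theoretical Understanding of MoEs:} The risk bounds of \citet{azran} add up the complexities of all experts, as do general bounds for aggregation rules \citep{attias}. The closest work after \citet{zhao} is that of \citet{ghosh}. They prove fast rates for least squares that are proportional to the total parameter count plus a routing cost. They also show that all $T$ experts must be paid for under one-hot gates, and they remove the factor $k\log(eT/k)$ for linear routers. Their rates are faster than ours for very large $m$, but they require $m$ to exceed the parameter count. Their lower bound concerns the case $\kappa=1$, so it is consistent with our result. \citet{he} give oracle bounds for learning a router, and an approximation bound in terms of $T/k$. \citet{akretche} obtain logarithmic dependence on $T$ when each gate weight varies by a bounded factor across inputs, a condition that excludes input-dependent sparse selection. We know of no earlier bound for a learned top-$k$ router that stays bounded as $T\to\infty$ with $T/k$ fixed.

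\section{Preliminaries}

\textbf{Setup:} Let $\Set{S}$ consist of $m$ independent examples $(x_i,y_i)$ from a distribution $\Set{D}$ on $\Set{X}\times\{\pm1\}$. The loss $\ell:\{\pm1\}\times\real\to[0,1]$ is $C$-Lipschitz in its second argument. For $f:\Set{X}\to\real$, the empirical loss, the true loss and the generalization error are
\begin{align*}
\LS(f)=\frac1m\sum_{i=1}^m\ell(y_i,f(x_i)),\qquad \LD(f)=\mean\,\ell(y,f(x)),\qquad \epsilon(f,\Set{S})=|\LS(f)-\LD(f)|.
\end{align*}
We write $[n]=\{1,\dots,n\}$. The symbols $\lesssim$, $\gtrsim$, $O(\cdot)$ and $c$ involve only universal constants. Suprema are assumed to be measurable.

\subsection{Notations for Sparse Mixture-of-Experts}

A router $a$ is given by logits $g:\Set{X}\to\real^T$ and a selection rule $J$, which assigns to each input a $k$-element set $J(x)\subseteq[T]$. Its gate weights are
\begin{align*}
a(x)_j=\frac{\exp(g(x)_j)\,\ind\{j\in J(x)\}}{\sum_{t\in J(x)}\exp(g(x)_t)} .
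\end{align*}
We call $a$ a \textit{top-$k$ router} if $J(x)$ indexes the $k$ largest logits, with ties going to the smaller index.

\begin{definition}\label{def:smoe}
For a class $\Set{H}$ of experts $\Set{X}\to[-1,1]$ and a class $\Set{A}$ of routers, let
\begin{align*}
\Set{F}(T,k)=\Big\{x\mapsto\sum_{j=1}^T a(x)_j h_j(x):\ a\in\Set{A},\ h_1,\dots,h_T\in\Set{H}\Big\}.
\end{align*}
Let $\kappa\in[1,k]$ satisfy $a(x)_j\le1/\kappa$ for all $a\in\Set{A}$, $x\in\Set{X}$ and $j\in[T]$. The effective sparsity ratio is $\rho=\lceil T/\kappa\rceil$.
\end{definition}

The choice $\kappa=1$ is always allowed. If the selected logits differ by at most $\beta$, we may take $\kappa=\max\{1,ke^{-\beta}\}$. We call the gates \textit{balanced} when $\kappa$ is of order $k$.

\subsection{Complexity Metrics and Main Proof Tools}

The router decides which inputs each expert sees, so we measure the experts on worst-case samples.

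\begin{definition}[Rademacher complexity]
With independent uniform signs $\sigma_i$, and with repeated points allowed,
\begin{align*}
\Rbar_n(\Set{H})=\sup_{x_1,\dots,x_n\in\Set{X}}\mean\sup_{h\in\Set{H}}\frac1n\sum_{i=1}^n\sigma_i h(x_i).
\end{align*}
\end{definition}

\begin{definition}[Natarajan dimension; \citealp{natarajan}]
A class of selection rules shatters $X\subseteq\Set{X}$ if there are values $J_0(x)\ne J_1(x)$, $x\in X$, such that every way of choosing one of the two values at each point is realized by a rule in the class. The Natarajan dimension is the largest size of such a set.
\end{definition}

We measure the logits by looking at only $n$ of them at a time.

\begin{definition}[Comparison dimension]\label{def:V}
A list of length $n$ is a tuple of functions $z_s(x)=g(x)_{j_s}+b_s$, $s\in[n]$, where $g$ is the logit map of one router in $\Set{A}$, and $j_s\in[T]$ and $b_s\in\real$ are arbitrary. The comparison dimension $V(n)$ is the VC dimension of the class of maps $(x,s,s')\mapsto\ind\{z_s(x)>z_{s'}(x)\}$ on $\Set{X}\times[n]^2$, taken over all such lists.
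\end{definition}

For affine logits on $\real^d$, the differences $z_s(x)-z_{s'}(x)$ lie in a vector space of dimension at most $(d+1)n$. Hence $V(n)\le(d+1)n$ for every $T$.

We use three standard tools. The first two can be found in \citet{boucheron}.
\begin{itemize}
\item \textit{Sudakov--Fernique inequality.} If finite centered Gaussian processes satisfy $\mean(X_f-X_{f'})^2\le\mean(Y_f-Y_{f'})^2$ for all $f,f'$, then $\mean\max X_f\le\mean\max Y_f$.
\item \textit{Gaussian concentration.} If $Y_1,\dots,Y_P$ are $b$-Lipschitz functions of a standard Gaussian vector, then $\mean\max Y_t\le\max\mean Y_t+b\sqrt{2\log P}$.
\item \textit{Packing bound} \citep{haussler}. Consider a class of binary functions of VC dimension $V$ on a finite set. A subfamily whose members pairwise disagree on at least an $\varepsilon$ fraction of the set has size at most $e(V+1)(2e/\varepsilon)^V$.
\end{itemize}

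\section{Main Results}

In the following bound, $d_0$ accounts for the part of the router shared by all experts, and $d$ for the part belonging to one expert.

\begin{theorem}\label{thm:main}
Let $\Set{F}(T,k)$ and $\rho$ be as in Definition \ref{def:smoe}. Suppose $V(n)\le d_0+dn$ for all $n$, where $d_0\ge0$ and $d\ge1$. Then with probability at least $1-\delta$, every $f\in\Set{F}(T,k)$ satisfies
\begin{align*}
\epsilon(f,\Set{S})\le O\left(C\,\Rbar_{\lceil m/\rho\rceil}(\Set{H})+C\sqrt{\frac{(d_0+d\rho)\log(2\rho)+\Lambda}{m}}\right)+\sqrt{\frac{\log(2/\delta)}{2m}},
\end{align*}
where
\begin{itemize}
\item[(a)] $\Lambda=0$ if $\Set{A}$ consists of top-$k$ routers;
\item[(b)] $\Lambda=k d_N\log(eT/k)$ if the selection rules in $\Set{A}$ are arbitrary and have Natarajan dimension at most $d_N$, for an integer $d_N\ge1$.
\end{itemize}
\end{theorem}

The expert term, the term $d\rho\log(2\rho)$ and the term $\Lambda$ are all of the right order.

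\begin{theorem}\label{thm:lower}
Let $1\le\kappa\le k\le T$ and $d\ge4$ be integers with $T\ge2\kappa$, and let $\ell(y,t)=(1-yt)/2$ for $|t|\le1$. Let $\Set{H}$ be any expert class on a domain $\Set{X}_0$ that contains the constants $\pm1$. Take $\Set{X}=\Set{X}_0\times\real^d$, with experts reading the first component and routers reading the second.
\begin{itemize}
\item[(a)] Let $\Set{A}$ consist of all top-$k$ routers with affine logits and gate weights at most $1/\kappa$. For every $m$ there is a distribution with
\begin{align*}
\mean\sup_{f\in\Set{F}(T,k)}\epsilon(f,\Set{S})\gtrsim\min\left\{1,\ \Rbar_{\lceil m/\rho\rceil}(\Set{H})+\sqrt{\frac{d\rho\log(2\rho)}{m}}\right\}.
\end{align*}
\item[(b)] If $k\le T/4$, then for every integer $d_N\ge1$ there is a class $\Set{A}$ with zero logits and Natarajan dimension at most $d_N$ such that, for every $m$, some distribution has
\begin{align*}
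\mean\sup_{f\in\Set{F}(T,k)}\epsilon(f,\Set{S})\gtrsim\min\left\{1,\ \sqrt{\frac{k d_N\log(eT/k)}{m}}\right\}.
\end{align*}
\end{itemize}
\end{theorem}

The proofs are in Appendices \ref{app:main} and \ref{app:lower}. The upper bound starts by sampling experts, as \citet{schapire} sample the voters of an ensemble. That idea alone is not enough, because an SMoE is not a fixed average: both the softmax and the top-$k$ cutoff depend on all $T$ logits. We handle the softmax by the Poisson race of \citet{maddison} and \citet{li}. We locate the cutoff by windows of sampled order statistics, as in the selection algorithm of \citet{floyd}. The main new step is to link the windows at all scales into a tree, so that one Gaussian comparison covers every scale and the costs of the scales decay geometrically.

\paragraph{Remark on the Earlier Bound:}
Theorem \ref{thm:main} evaluates the experts at $\lceil m/\rho\rceil$ samples and charges for the logits, whereas \eqref{eq:old} does neither. Both changes are needed. Take $k=1$, $T=m$, $\Set{X}=[T]$, $\Set{H}=\{\pm1\}$, and the single router that sends input $j$ to expert $j$. Then $d_N=0$ and $\Set{R}_m(\Set{H})\le m^{-1/2}$, so \eqref{eq:old} tends to zero for each fixed $\delta$. Yet for uniform inputs and random labels, Lemma \ref{lem:labels} gives $\mean\sup_f\epsilon(f,\Set{S})>1/5$. Similarly, for $k=T=2$ we have $d_N=0$, while unrestricted logits can fit any labels arbitrarily well. The proof of \eqref{eq:old} fails where it replaces the input-dependent gate weights by one weight vector common to all inputs.

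\subsection{Application to Neural Networks}

To apply Theorem \ref{thm:main} to neural networks, we need one estimate for the router and one for the experts. The first is proved in Appendix \ref{app:nn} by the counting method of \citet{bartlett}.

\begin{lemma}[Comparison dimension of a ReLU router]\label{lem:router}
Let the logits be $T$ affine functions of the $q$ outputs of a shared ReLU network with $L\ge1$ layers and $p$ parameters. Then $V(n)\lesssim pL\log(2p)+nq\log(2L)$.
\end{lemma}

\begin{lemma}[Rademacher complexity of a ReLU expert; \citealp{golowich}]\label{lem:expert}
Suppose $\|x\|_2\le b$ on $\Set{X}$. Let $\Set{H}$ consist of depth-$r$ ReLU networks without biases whose weight matrices have Frobenius norms at most $K_1,\dots,K_r$, with outputs clipped to $[-1,1]$. Then $\Rbar_n(\Set{H})\le B/\sqrt n$, where $B=b(\sqrt{2r\log2}+1)\prod_i K_i$.
\end{lemma}

The cited result is for unclipped networks, and clipping preserves it by contraction. Substituting both lemmas into Theorem \ref{thm:main}(a) gives the following.

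\begin{corollary}\label{cor:nn}
For top-$k$ routers as in Lemma \ref{lem:router} with gate weights at most $1/\kappa$, and experts as in Lemma \ref{lem:expert}, with probability at least $1-\delta$ the generalization error of every model is
\begin{align*}
O\left(C\sqrt{\frac{\rho B^2+\big(pL\log(2p)+\rho q\log(2L)\big)\log(2\rho)}{m}}+\sqrt{\frac{\log(2/\delta)}{m}}\right).
\end{align*}
\end{corollary}

\paragraph{Remark on Sparsity Awareness:}
Consider affine top-$k$ routers on a ball in $\real^d$, with $k\le T/2$. Keeping $k-1$ experts selected leaves a multiclass affine classifier on the others, so $d_N\gtrsim Td$ \citep{daniely12}. This remains true for balanced gates, since shrinking the logits does not change the selection. The router's contribution to the sample size in \eqref{eq:old} is then at least of order $kTd\log(eT/k)$. The pattern count of \citet{ghosh} lowers it to $Td$ times a logarithm. For balanced gates, Theorems \ref{thm:main} and \ref{thm:lower} show that the right order is
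\begin{align*}
\frac{T}{k}\,d\,\log\frac{eT}{k},
\end{align*}
which is smaller than the former by a factor $k^2$. In particular, activating more experts with balanced weights \textit{reduces} the worst-case generalization error, contrary to what \eqref{eq:old} suggests.

\section{Conclusion}

We determined the worst-case generalization error of top-$k$ SMoE up to a universal constant. It is that of a top-$1$ model with about $T/\kappa$ experts, however many parameters the model stores. Selection by the largest logits is essential here, since arbitrary rules incur an additional Natarajan term. Our analysis covers one SMoE layer and uses a uniform bound on the gate weights, and we have not optimized the constants. Stacked layers, and gates that are balanced only on average, remain open.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We give the main argument first, followed by the four lemmas it uses. Put
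\begin{align*}
\Gamma=(d_0+d\rho)\log(2\rho),\qquad m_0=\lceil m/\rho\rceil,\qquad \Phi=m_0\Rbar_{m_0}(\Set{H}).
\end{align*}
The letter $\gamma$ denotes a standard Gaussian vector of the appropriate dimension.

Symmetrization, contraction and McDiarmid's inequality \citep{mohri} give, with probability at least $1-\delta$,
\begin{align*}
\sup_f\epsilon(f,\Set{S})\le2C\,\Rbar_m(\Set{F}(T,k))+\sqrt{\log(2/\delta)/(2m)} .
\end{align*}
Since $\Rbar_m(\Set{F}(T,k))\le1$, we may assume $m\ge\rho$, and then $\rho m_0\le2m$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages, and a bounded subset of $\real^m$ can be approximated by finite subsets. It therefore suffices to fix $x_1,\dots,x_m$ and a finite $\Set{F}_0\subseteq\Set{F}(T,k)$, and to prove
\begin{align}\label{eq:goal}
\mean\max_{f\in\Set{F}_0}\sum_{i=1}^m\gamma_i f(x_i)\lesssim\rho\Phi+\sqrt{m(\Gamma+\Lambda)} .
\end{align}

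For each $f\in\Set{F}_0$, fix a router and experts that represent it. The objects below depend on $f$, which we show in the notation only when needed. Let $Q=2\lceil T/k\rceil$, so that $2\le Q\le2\rho$ and $T\le Qk\le4T$. Add dummy experts $j=T+1,\dots,Qk$ with output $h_1$ and logit $g(x)_1-b$. Take $b$ so large that their logits are below all the others at every $x_i$. Shifted dummy logits are still admissible in Definition \ref{def:V}.

A \textit{ticket} is a uniformly random pair $(j,\upsilon)\in[Qk]\times(0,1)$. A \textit{race} is a sequence of independent tickets $(j_s,\upsilon_s)_{s\ge1}$, together with the arrival times $t_1<t_2<\cdots$ of an independent Poisson process of rate one. At input $x$, ticket $s$ has \textit{output} $h_{j_s}(x)$ and \textit{score} $g(x)_{j_s}-\log t_s$. For each \textit{level} $l\ge1$, set
\begin{align*}
\lambda_l=2^l,\qquad n_l=80\rho l,\qquad\text{so that}\quad e^{-n_l/(16\rho)}=e^{-5l}\le\lambda_l^{-7}.
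\end{align*}
Steps 1--4 prove \eqref{eq:goal} in case (a), and Step 5 proves it in case (b).

\paragraph{Step 1: Moving the cutoff.}
Fix $x=x_i$ and rank the $Qk$ experts by decreasing logit, with ties going to the smaller index. The \textit{position} of a ticket $(j,\upsilon)$ is $(\operatorname{rank}(j)-1+\upsilon)/k$. It is uniform on $(0,Q)$, and it is below $1$ exactly when $j\in J(x)$. For small enough $\eta>0$, increasing position corresponds, at every $x_i$, to decreasing values of
\begin{align}\label{eq:shift}
g(x_i)_j-\eta(j+\upsilon).
\end{align}

Among the first $n_l$ tickets of a race, let $s_l(r)$ be the index of the highest-scoring one with position at most $r$. If there is none, set $s_l(r)=\varnothing$, with output $0$. Define $s_\infty(r)$ in the same way from the whole race. Let $W_l(r)$ be the expected output of $s_l(r)$. By Lemma \ref{lem:race}, $W_\infty(1)=f(x)$.

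Let $Z(r)=\mean[e^{g(x)_j}\ind\{\text{position}\le r\}]$ for a random ticket. The logit is nonincreasing in the position, so $Z(r)/r$ is nonincreasing. For $r\ge1/2$, the bound on the gate weights therefore gives
\begin{align*}
\max_j e^{g(x)_j}\le\frac{Qk}{\kappa}Z(1)\le4\rho Z(1)\le8\rho Z(r).
\end{align*}
Lemma \ref{lem:race} then yields $\Prob(s_l(r)\ne s_\infty(r))\le2\lambda_l^{-7}$. For $r\le r'$, the indices $s_\infty(r)$ and $s_\infty(r')$ differ only if the latter ticket has position above $r$. This has probability $1-Z(r)/Z(r')\le1-r/r'$. Hence, for $r,r'\in[1/2,Q]$ and $l,l'\in\{1,2,\dots,\infty\}$,
\begin{align}\label{eq:couple}
\Prob\big(s_l(r)\ne s_{l'}(r')\big)\le2|r-r'|+2\lambda_l^{-7}+2\lambda_{l'}^{-7}.
\end{align}

Say that a race \textit{hits} $r$ if one of its first $Q$ tickets has position at most $r$. This has probability $\chi(r)=1-(1-r/Q)^Q$. The function $\chi$ is increasing and $1$-Lipschitz, it does not depend on $f$, and $\chi'\ge e^{-6}$ on $[1/2,3/2]$. Thus $\min\{|r-1|,1/2\}\lesssim|\chi(r)-\chi(1)|$. Using \eqref{eq:couple} when $|r-1|\le1/2$, and $|W_l|,|f|\le1$ otherwise, we obtain
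\begin{align}\label{eq:recover}
|W_l(r)-f(x)|\lesssim|\chi(r)-\chi(1)|+\lambda_l^{-7}\qquad\text{for all }r\in(0,Q).
\end{align}

\paragraph{Step 2: A tree of sampled cutoffs.}
At each level $l$, with $\lambda=\lambda_l$, draw a \textit{pool} of $Q\lambda^8$ independent tickets. The same pool serves all sample points. For an integer $|t|\le\lambda^5$, \textit{anchor} $t$ at $x_i$ is the pool ticket with the $(\lambda^8+t)$-th smallest position at $x_i$. Call $i$ \textit{good at level $l$} if
\begin{itemize}
\item the first anchor has position in $[1-2\lambda^{-3},\,1-\lambda^{-3}/2]$;
\item the last anchor has position in $[1+\lambda^{-3}/2,\,1+2\lambda^{-3}]$;
\item consecutive anchors have positions at most $\lambda^{-7}$ apart.
\end{itemize}
The number of pool tickets with position at most $1+y\lambda^{-3}$ is binomial with mean $\lambda^8+y\lambda^5$. The first two conditions hold if, for $y\in\{\pm\frac12,\pm2\}$, these counts deviate from their means by less than $\lambda^5/2$. Each gap between consecutive anchors exceeds $\lambda^{-7}$ with probability $(1-\lambda^{-7}/Q)^{Q\lambda^8}\le e^{-\lambda}$. By Chernoff's bound, $i$ fails to be good with probability at most $8e^{-\lambda^2/24}+2\lambda^5e^{-\lambda}$.

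Let $\beta_l$ be the fraction of indices that are not good at level $l$. Then $\mean\sum_l\lambda_l^{32}\beta_l\lesssim1$. For each $f$ we can therefore \textit{fix} pools, with all tickets distinct, such that
\begin{align}\label{eq:bad}
\beta_l\lesssim\lambda_l^{-32}\qquad\text{for every }l.
\end{align}

For $l\ge2$, the \textit{parent} of a level-$l$ anchor at $x_i$ is the last level-$(l-1)$ anchor with a smaller position. If there is none, it is the first level-$(l-1)$ anchor. We write $r$ for the position of an anchor and $r^-$ for that of its parent. Suppose $i$ is good at levels $l-1$ and $l$. Since $2\lambda_l^{-3}<\lambda_{l-1}^{-3}/2$, all level-$l$ anchors lie between the first and last anchors of level $l-1$, and so
\begin{align}\label{eq:parent}
r,r^-\ge1/2\qquad\text{and}\qquad|r-r^-|\le\lambda_{l-1}^{-7}.
\end{align}

The \textit{word} of a level-$l$ anchor lists the numbers $t$ of its ancestors, starting at level $1$ and ending with its own. Words of length $l$ lie in a finite set that depends on neither $f$ nor $i$. For each $u$ in this set, define $v^f_l(i,u)\in\real^3$ by
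\begin{align*}
v^f_l(i,u)=\big(W_l(r)-W_{l-1}(r^-),\ \ \chi(r)-\chi(r^-),\ \ \lambda_l^{-7}\big)
\end{align*}
if $u$ is the word of an anchor of $f$ at $x_i$, and by $v^f_l(i,u)=0$ otherwise. Here and below, terms involving $r^-$ are omitted when $l=1$. Let $v^f_l$ be the vector of all these entries as $i$ and $u$ vary.

\paragraph{Step 3: Gaussian comparison.}
By \eqref{eq:bad}, if $l_*$ is large enough, every $i$ is good at level $l_*$ for every $f\in\Set{F}_0$. Fix $f,f'\in\Set{F}_0$ and $i$. Choose a level-$l_*$ anchor of $f$ at $x_i$ whose position $r$ satisfies $|r-1|\le\lambda_{l_*}^{-7}$. Let $u_1,\dots,u_{l_*}$ be the prefixes of its word, and put
\begin{align*}
\Delta=\sum_{l=1}^{l_*}\big\|v^f_l(i,u_l)-v^{f'}_l(i,u_l)\big\|_2 .
\end{align*}
Let $l'$ be the largest level at which $u_{l'}$ is also the word of an anchor of $f'$ at $x_i$, and let $r'$ be the position of that anchor. Such a level exists because all words of length one occur for every model. The shorter prefixes are the words of that anchor's ancestors, and $v^{f'}_l(i,u_l)=0$ for $l>l'$.

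Summed along $u_1,\dots,u_{l_*}$, the first two coordinates telescope. They give $(W^f_{l_*}(r),\chi(r))$ for $f$ and $(W^{f'}_{l'}(r'),\chi(r'))$ for $f'$. If $l'<l_*$, the third coordinate at level $l'+1$ shows that $\lambda_{l'+1}^{-7}\le\Delta$. Consequently,
\begin{align*}
\big|W^f_{l_*}(r)-W^{f'}_{l'}(r')\big|\le\Delta,\qquad|\chi(r)-\chi(r')|\le\Delta,\qquad\lambda_{l'}^{-7}\le2^7\Delta+\lambda_{l_*}^{-7}.
\end{align*}
Applying \eqref{eq:recover} to both models gives $|f(x_i)-f'(x_i)|\le c\Delta+c\lambda_{l_*}^{-7}$, with $c$ independent of $l_*$.

As $\Set{F}_0$ is finite, we can take $l_*$ so large that $c\lambda_{l_*}^{-7}$ is at most half of every nonzero difference $|f(x_i)-f'(x_i)|$. Then $|f(x_i)-f'(x_i)|\le2c\Delta$ in all cases. By Cauchy--Schwarz and $\sum_l l^{-2}<\infty$,
\begin{align*}
\sum_{i=1}^m|f(x_i)-f'(x_i)|^2\lesssim\sum_{l=1}^{l_*}l^2\big\|v^f_l-v^{f'}_l\big\|_2^2 .
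\end{align*}
The Sudakov--Fernique inequality, with an independent Gaussian vector at each level, now yields
\begin{align}\label{eq:levels}
\mean\max_{f\in\Set{F}_0}\sum_{i=1}^m\gamma_i f(x_i)\lesssim\sum_{l=1}^{l_*}l\ \mean\max_{f\in\Set{F}_0}\langle\gamma,v^f_l\rangle .
\end{align}

\paragraph{Step 4: The cost of one level.}
Fix $l$ and write $\lambda=\lambda_l$. We express $\lambda^8v^f_l$ in the form required by Lemma \ref{lem:array}. Run $\lambda^8$ independent races, shared by all sample points, and build an array $w=(w_1,\dots,w_m)$ of matrices as follows.

Each race has one column for each of its first $n_l$ tickets, carrying that ticket's expert. It also has one extra column, carrying the constant function $1$. Let $h$ be the tuple of functions carried by the columns. Each possible word $u$ of length $l$ has three rows. In $w_i$ these rows are zero unless $u$ is the word of an anchor at $x_i$. In that case they are filled in as follows, with all other entries zero.
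\begin{enumerate}
\item In the first row, each race adds $1$ to column $s_l(r)$ and subtracts $1$ from column $s_{l-1}(r^-)$. An index $\varnothing$ contributes nothing.
\item In the second row, the extra column of each race holds $\ind\{\text{it hits }r\}-\ind\{\text{it hits }r^-\}$.
\item In the third row, the extra columns of the first $\lambda$ races hold $1$.
\end{enumerate}
In the notation of Lemma \ref{lem:array}, the expectation over the races is $\mean[wh]=\lambda^8v^f_l$. There are $n\lesssim\rho l\lambda^8$ columns, and each $w_i$ has at most $N=9\lambda^5$ nonzero rows. It remains to find the parameters $\mu$ and $K$ of that lemma.

\textit{Size.} Let $M_i$ be the largest $\ell_1$ norm of a row of $w_i$. We always have $M_i\le2\lambda^8$, which is a constant when $l=1$. Suppose $l\ge2$ and $i$ is good at levels $l-1$ and $l$. By \eqref{eq:couple}, \eqref{eq:parent} and the Lipschitz property of $\chi$, each race leaves a nonzero entry in a given first or second row with probability $O(\lambda^{-7})$. The races are independent, so the number $X$ of such races satisfies $\mean e^X\le e^{c\lambda}$. A union bound over the rows gives $\Prob(M_i>2t)\le9\lambda^5e^{c\lambda-t}$ for $t\ge\lambda$, and hence $\mean M_i^4\lesssim\lambda^4$. By \eqref{eq:bad}, the remaining indices contribute $O(1)$ to $\frac1m\sum_iM_i^4$. We may thus take $\mu\lesssim\lambda$ at every level.

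\textit{Packing.} Form a list, in the sense of Definition \ref{def:V}, containing
\begin{itemize}
\item the shifted logits \eqref{eq:shift} of all pool tickets at levels $1,\dots,l$;
\item the shifted logits \eqref{eq:shift} and the scores of the first $n_l$ tickets of each race.
\end{itemize}
Its length is $O(\rho l\lambda^8)$. The pairwise comparisons within this list at $x_i$ determine the anchors, their parents and words, the indices $s_l(r)$ and $s_{l-1}(r^-)$, and the hits (as $Q\le n_l$). They therefore determine $w_i$, by a rule that is the same for every $f$. Lemma \ref{lem:packing}(a) shows that the family of all arrays arising in this way has packing exponent $K\lesssim\Gamma l^2\lambda^8$.

Lemma \ref{lem:array} now gives
\begin{align*}
\mean\max_{f\in\Set{F}_0}\langle\gamma,v^f_l\rangle
&\lesssim\lambda^{-8}\Big(\lambda\sqrt{\lambda^5\cdot m\Gamma l^2\lambda^8}+\Phi\sqrt{\rho l\lambda^8\cdot\rho\lambda^6}+\Phi\rho\lambda^6\Big)\\
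&\lesssim l\,2^{-l/2}\big(\sqrt{m\Gamma}+\rho\Phi\big).
\end{align*}
Since $\sum_l l^22^{-l/2}<\infty$, substituting in \eqref{eq:levels} proves \eqref{eq:goal} in case (a).

\paragraph{Step 5: Arbitrary selection rules.}
Run one race. At $x_i$, let $s_l$ be the highest-scoring of the first $n_l$ tickets whose expert belongs to $J(x_i)$. Set $s_l=\varnothing$ if there is none, and set $s_0=\varnothing$. Let $v^f_l(i)$ be the expected output of $s_l$ minus that of $s_{l-1}$. Lemma \ref{lem:race} applies, because the weights of the eligible tickets satisfy $\omega\le(Qk/\kappa)Z\le4\rho Z$. It gives
\begin{align*}
f(x_i)=\sum_{l\ge1}v^f_l(i),\qquad\Prob(s_l\ne s_{l-1})\lesssim\lambda_l^{-7}.
\end{align*}
Thus $v^f_l=\mean[wh]$, where $w_i$ is a single row of length $n_l$, obtained by adding $1$ at $s_l$ and subtracting $1$ at $s_{l-1}$. In Lemma \ref{lem:array} we can take $N=1$ and $\mu\lesssim\lambda_l^{-7/4}$.

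The row $w_i$ is determined by the indices $j_1,\dots,j_{n_l}$, the comparisons among the scores at $x_i$, and the set $J(x_i)$. There are at most $(4T)^{n_l}$ index sequences. Cover the lists and the selection rules by maximal $\varepsilon/4$-separated families, whose sizes are bounded by Lemma \ref{lem:packing}. Two arrays with the same indices and the same two centers differ at no more than $\varepsilon m$ sample points. Hence
\begin{align*}
K\lesssim n_l\log(4T)+\Gamma l^2+\Lambda\lesssim l^2(\Gamma+\Lambda).
\end{align*}
The last inequality uses $T\le\rho k$, $\rho\log k\le\rho\log\rho+k$ and $k\le\Lambda$. By Lemma \ref{lem:array},
\begin{align*}
\mean\max_{f\in\Set{F}_0}\langle\gamma,v^f_l\rangle\lesssim l\,2^{-7l/8}\big(\sqrt{m(\Gamma+\Lambda)}+\rho\Phi\big).
\end{align*}
Summing over $l$ proves \eqref{eq:goal} in case (b). \qed

\begin{lemma}[Poisson race]\label{lem:race}
Fix $x$ and a set $E$ of tickets of positive probability. Put $\omega(j,\upsilon)=e^{g(x)_j}\ind\{(j,\upsilon)\in E\}$ and $Z=\mean\,\omega$. Almost surely a race has a unique highest-scoring ticket in $E$, and its law has density $\omega/Z$ with respect to the uniform law. If $\omega\le8\rho Z$, this ticket is among the first $n$ with probability at least $1-2e^{-n/(16\rho)}$.
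\end{lemma}

\begin{proof}
The first claim is the representation of \citet{maddison} and \citet{li}. The pairs $(\xi_s,t_s)$ of tickets and times form a Poisson process with intensity $\mathrm{d}\xi\,\mathrm{d}t$, where $\mathrm{d}\xi$ is the uniform law. The pairs $(\xi_s,t_s/\omega(\xi_s))$ with $\xi_s\in E$ then form a Poisson process with intensity $\omega(\xi)\,\mathrm{d}\xi\,\mathrm{d}t$. Its earliest point is the highest-scoring ticket. That ticket has density $\omega/Z$, and its rescaled time $\tau$ is exponential with rate $Z$.

Its original arrival time is at most $8\rho Z\tau$, which exceeds $n/2$ with probability $e^{-n/(16\rho)}$. By Chernoff's bound, more than $n$ tickets arrive by time $n/2$ with probability at most $(e/4)^{n/2}\le e^{-n/(16\rho)}$.
\end{proof}

Call a family of objects \textit{$\varepsilon$-separated} if any two of them differ at more than $\varepsilon m$ indices $i\in[m]$. For arrays we compare the matrices $w_i$, for selection rules the sets $J(x_i)$, and for lists the outcomes of all comparisons at $x_i$. A class has \textit{packing exponent} $K\ge1$ if, for all $\varepsilon\in(0,1]$, its $\varepsilon$-separated subfamilies have size at most $(2/\varepsilon)^K$.

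\begin{lemma}[Packing]\label{lem:packing}
(a) Lists of length $n$ have packing exponent $O((V(n)+1)\log(2n))$. (b) Selection rules of Natarajan dimension at most $d_N$, where $d_N\ge1$, have packing exponent $O(kd_N\log(eT/k))$.
\end{lemma}

\begin{proof}
(a) Two separated lists disagree on more than an $\varepsilon/n^2$ fraction of the triples $(i,s,s')$. Apply the packing bound of \citet{haussler}.

(b) Let $R=\binom Tk$. By \citet{hausslerlong}, the rules have at most $\sum_{j\le d_N}\binom tj\binom R2^j\le(etR^2/d_N)^{d_N}$ restrictions to any $t\ge d_N$ points. Suppose $P$ rules are $\varepsilon$-separated, and draw $t=d_N+\lceil2\log P/\varepsilon\rceil$ uniform indices. Since $\binom P2(1-\varepsilon)^t<1$, some draw distinguishes all the rules. So $y=(\log P)/d_N$ satisfies $y\le\log(eR^2(2+2y/\varepsilon))$, which implies $y\lesssim\log(2R/\varepsilon)$. Finally, $R\le(eT/k)^k$.
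\end{proof}

\begin{lemma}[Averages of arrays]\label{lem:array}
Let $U$ be finite, and let $\Set{W}$ be a family of arrays $w=(w_1,\dots,w_m)$, $w_i\in\{0,\pm1\}^{U\times[n]}$, with packing exponent $K$. Suppose each $w_i$ has at most $N$ nonzero rows. Let each of $\Set{H}_1,\dots,\Set{H}_n$ be $\Set{H}$ or $\{1\}$. For $h\in\prod_s\Set{H}_s$, write
\begin{align*}
(wh)_{iu}=\sum_sw_{ius}h_s(x_i),\qquad M_i(w)=\max_u\sum_s|w_{ius}|,\qquad M(w)^4=\frac1m\sum_iM_i(w)^4 .
\end{align*}
Suppose every vector in a finite set $\Set{V}$ equals $\mean[wh]$ for some random pair $(w,h)$ with $w\in\Set{W}$ and $\mean M(w)^4\le\mu^4$. Then
\begin{align*}
\mean\max_{v\in\Set{V}}\langle\gamma,v\rangle\lesssim G(\mu):=\mu\sqrt{NmK}+\Phi\big(\sqrt{n\rho N\mu}+\rho N\mu\big).
\end{align*}
\end{lemma}

\begin{proof}
Let $\Set{W}(\mu)=\{0\}\cup\{w\in\Set{W}:M(w)\le\mu\}$ and $Y(\mu)=\max_{w\in\Set{W}(\mu)}\sup_h\langle\gamma,wh\rangle\ge0$. Splitting $\mean[wh]$ according to the size of $M(w)$ and using Markov's inequality gives, for all $v\in\Set{V}$,
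\begin{align*}
\langle\gamma,v\rangle\le Y(\mu)+\sum_{q\ge1}16^{1-q}\,Y(2^q\mu).
\end{align*}
Since $G(2^q\mu)\le2^qG(\mu)$, it suffices to show that $\mean Y(\mu)\lesssim G(\mu)$ for every $\mu>0$.

We use chaining. For $q\ge1$, choose a maximal $16^{-q}$-separated subfamily of $\Set{W}(\mu)$. Let $\pi_qw$ be a member that differs from $w$ at no more than $16^{-q}m$ indices, and let $\pi_0w=0$. Then $w$ is the sum of the \textit{links} $\pi_qw-\pi_{q-1}w$, of which finitely many are nonzero. The number of possible links at stage $q$ has logarithm $O(Kq)$.

Fix a link $\zeta$ at stage $q$. It vanishes outside a set $I$ of at most $17\cdot16^{-q}m$ indices. By H\"older's inequality, each of its two endpoints $w'$ satisfies
\begin{align}\label{eq:holder}
\sum_{i\in I}M_i(w')^2\lesssim4^{-q}m\mu^2,\qquad\sum_{i\in I}M_i(w')\lesssim8^{-q}m\mu .
\end{align}
The first estimate gives $\|\zeta h\|_2\lesssim2^{-q}\mu\sqrt{Nm}$ for all $h$. This bounds the Lipschitz constant of $Y_\zeta=\sup_h\langle\gamma,\zeta h\rangle$ as a function of $\gamma$.

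To bound the mean of $Y_\zeta$, split it by columns:
\begin{align*}
Y_\zeta=\sum_{s=1}^n\ \sup_{h_s\in\Set{H}_s}\sum_i\Big(\sum_u\gamma_{iu}\zeta_{ius}\Big)h_s(x_i).
\end{align*}
For fixed $s$, the coefficients in parentheses are independent Gaussians with integer variances $\sum_u\zeta_{ius}^2$. The $s$-th term therefore has the law of a Gaussian supremum over a sample of size $m_s=\sum_{i,u}\zeta_{ius}^2$, in which each $x_i$ is repeated according to its variance. Its mean is zero if $\Set{H}_s=\{1\}$, and is bounded by Lemma \ref{lem:gauss} otherwise. Since $|\zeta_{ius}|\le2$, the second estimate in \eqref{eq:holder} gives $\sum_{s=1}^nm_s\lesssim8^{-q}N\mu m$. With Cauchy--Schwarz and $m/m_0\le\rho$, we get
\begin{align*}
\mean Y_\zeta\lesssim\Phi\sum_{s=1}^n\Big(\sqrt{m_s/m_0}+m_s/m_0\Big)\lesssim2^{-q}\,\Phi\big(\sqrt{n\rho N\mu}+\rho N\mu\big).
\end{align*}
By Gaussian concentration, the expected maximum of $Y_\zeta$ over the links at stage $q$ is $O(2^{-q}\sqrt q\,G(\mu))$. Summing over $q$ finishes the proof.
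\end{proof}

\begin{lemma}[Changing the sample size]\label{lem:gauss}
For any $n\ge0$ and $x'_1,\dots,x'_n\in\Set{X}$,
\begin{align*}
\mean\sup_{h\in\Set{H}}\sum_{i=1}^n\gamma_ih(x'_i)\lesssim\Phi\big(\sqrt{n/m_0}+n/m_0\big).
\end{align*}
\end{lemma}

\begin{proof}
Let $\varphi(n)=n\Rbar_n(\Set{H})$ and $\varphi(0)=0$. This function is nondecreasing and subadditive, so $\varphi(n)\le2(n/m_0)\Phi$ for $n\ge m_0$. Next, repeat each point of a sample $t$ times. A sum of $t$ signs is symmetric and has mean absolute value $\gtrsim\sqrt t$, so Jensen's inequality gives $\varphi(tn)\gtrsim\sqrt t\,\varphi(n)$. Taking $t=\lfloor m_0/n\rfloor$ yields $\varphi(n)\lesssim\sqrt{n/m_0}\,\Phi$ for $1\le n\le m_0$. Thus $\varphi(n)\lesssim\Phi(\sqrt{n/m_0}+n/m_0)$ for all $n$, and this upper bound is concave in $n$.

Now write $\gamma_i=\sigma_i\int_0^\infty\ind\{|\gamma_i|>t\}\,\mathrm{d}t$ and $p_t=\Prob(|\gamma_1|>t)$. The Gaussian supremum has mean at most
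\begin{align*}
\int_0^\infty\mean\,\varphi\big(\#\{i:|\gamma_i|>t\}\big)\,\mathrm{d}t\lesssim\Phi\int_0^\infty\Big(\sqrt{np_t/m_0}+np_t/m_0\Big)\mathrm{d}t .
\end{align*}
Both $\sqrt{p_t}$ and $p_t$ are integrable, which proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

All the distributions come from Lemma \ref{lem:labels} below. Pointwise limits of models on a finite support do not change the supremum, so we may use them freely. Suppose such limits realize all sign patterns on $P$ points. Applying the lemma to $\min\{P,m\}$ of these points gives
\begin{align}\label{eq:shatter}
\mean\sup_f\epsilon(f,\Set{S})\gtrsim\min\{1,\sqrt{P/m}\}.
\end{align}

\paragraph{Part (a).}
Let $n=\lfloor T/\kappa\rfloor$, so that $n\ge2$ and $\rho/2\le n\le\rho$. Split the experts into $n$ groups of size at least $\kappa$. Give the members of each group a common affine logit and a common expert function. At every input, at least $\kappa$ selected experts attain the largest logit, so all gate weights are at most $1/\kappa$. Now multiply the logits by a factor tending to infinity. In the limit, all the weight lies on the groups with the largest logit. We can therefore simulate a top-$1$ model with $n$ experts.

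For the router term, give one group logit $0$ and output $-1$, and give the others output $+1$. On a finite set, this realizes the $\pm1$ indicator of any union of $n-1$ half-spaces, after moving their boundaries off the points. \citet{csikos} prove that $t$-fold unions of half-spaces in $\real^d$, $d\ge4$, have VC dimension $\Omega(dt\log t)$. For bounded $n$, we use instead that one half-space shatters $d+1$ points. So \eqref{eq:shatter} holds with $P\gtrsim d\rho\log(2\rho)$. If $m<\rho$, this already gives a constant lower bound.

For the expert term, let $m\ge\rho$ and $m_0=\lceil m/\rho\rceil$. Choose $x_1,\dots,x_{m_0}\in\Set{X}_0$ on which the Rademacher average of $\Set{H}$ is at least $\Rbar_{m_0}(\Set{H})/2$. Choose distinct unit vectors $e_1,\dots,e_n\in\real^d$, and give group $j$ the logit $\langle e_j,\cdot\rangle$. In the limit, input $(x_t,e_j)$ is routed to group $j$. There are $P=nm_0\in[m/2,2m]$ such inputs, counted with multiplicity. The groups choose their expert functions separately, so the expected supremum on the right of Lemma \ref{lem:labels} is at least $P\,\Rbar_{m_0}(\Set{H})/2$. This gives a lower bound of order $\Rbar_{m_0}(\Set{H})$. The better of the two distributions proves (a).

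\paragraph{Part (b).}
We let each selected set identify the rule that selected it, an idea taken from the Cantor classes of \citet{daniely15}. Take $\lfloor T/2\rfloor$ experts equal to $+1$ and the others equal to $-1$, and let
\begin{align*}
P_0=\Big\lfloor\log_2\binom{\lfloor T/2\rfloor}{k}\Big\rfloor\gtrsim k\log(eT/k).
\end{align*}
To each $\sigma\in\{\pm1\}^{P_0}$ assign a $k$-set $J^+_\sigma$ of positive experts and a $k$-set $J^-_\sigma$ of negative experts, both injectively. Take $d_N$ disjoint blocks of $P_0$ points in $\real^d$. A rule chooses one $\sigma$ for each block, and selects $J^{\sigma_t}_\sigma$ at the $t$-th point of that block. Elsewhere it selects a fixed set.

The value of a rule at one point determines its values on the whole block. A Natarajan-shattered set thus has at most one point per block, so the dimension is at most $d_N$. With zero logits, the nonzero gate weights equal $1/k\le1/\kappa$, and the models realize all sign patterns on the $d_NP_0$ points. Now apply \eqref{eq:shatter}. \qed

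\begin{lemma}[Random labels]\label{lem:labels}
Let $z_1,\dots,z_P\in\Set{X}$ with $P\le2m$. Let $\Set{D}$ draw $z_t$ for a uniform $t\in[P]$, together with an independent uniform label. For $\ell(y,t)=(1-yt)/2$ and any class $\Set{F}$ of $[-1,1]$-valued functions,
\begin{align*}
\mean\sup_{f\in\Set{F}}\big(\LD(f)-\LS(f)\big)\ge\frac{1}{\sqrt{20mP}}\ \mean\sup_{f\in\Set{F}}\sum_{t=1}^P\sigma_tf(z_t).
\end{align*}
\end{lemma}

\begin{proof}
Let $S_t$ be the sum of the labels drawn with index $t$. Then $\LD(f)-\LS(f)=\frac1{2m}\sum_tS_tf(z_t)$. The vector $(S_t)$ has the law of $(\sigma_t|S_t|)$ with independent signs. By Jensen's inequality, the left side of the claim is at least $\frac{\mean|S_1|}{2m}\mean\sup_f\sum_t\sigma_tf(z_t)$. With $\nu=m/P\ge1/2$, we have $\mean S_1^2=\nu$ and $\mean S_1^4\le\nu+3\nu^2\le5\nu^2$. H\"older's inequality gives $\mean|S_1|\ge(\mean S_1^2)^{3/2}/(\mean S_1^4)^{1/2}\ge\sqrt{\nu/5}$.
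\end{proof}

\subsection{Proof of Lemma \ref{lem:router}}\label{app:nn}

We use the fact that $M\ge P$ polynomials of degree at most $r$ in $P$ variables have at most $2(2eMr/P)^P$ patterns of positivity \citep[Lemma 17]{bartlett}.

A list of length $n$ is described by $P=p+n(q+1)$ parameters. Suppose that $M\ge P$ triples $(x,s,s')$ are shattered. The shared network has at most $p$ units, and $L\le p$. Fix the activation pattern of the first few layers on the $M$ inputs. The preactivations of the next layer are then at most $Mp$ polynomials of degree at most $L$ in $p$ variables. Hence the whole shared network has at most $(2(2eML)^p)^L$ activation patterns.

Given such a pattern, the $M$ comparisons test the positivity of polynomials of degree at most $L+1$ in $P$ variables. Therefore
\begin{align*}
2^M\le\big(2(2eML)^p\big)^L\cdot2\big(2eM(L+1)/P\big)^P .
\end{align*}
Taking logarithms, either $M\lesssim pL\log(2ML)$ or $M\lesssim P\log(2eM(L+1)/P)$. The first case implies $M\lesssim pL\log(2p)$, and the second implies $M\lesssim P\log(2L)$. Both bounds, as well as the remaining case $M<P$, give $M\lesssim pL\log(2p)+nq\log(2L)$. \qed

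\end{document}
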